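# A short proof that spectral clustering finds the number of clusters in a block Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cronk [2] proposed a spectral algorithm that takes a sample path of length $T_n$ of a Block Markov Chain on $n$ states and estimates both the clusters and their number. His main theorem says that the number is correct with high probability, and that the fraction of misclassified states is $O_{\mathbb P}(n/T_n)$. We give a short proof of this theorem for every $T_n=\omega(n)$, with the algorithm and its thresholds unchanged. Only textbook facts are assumed. In particular, we prove the sharp spectral norm bound that earlier arguments take from a separate paper.

## 1 Introduction

The Stochastic Block Model (SBM) is a random graph whose edge probabilities are determined by a hidden partition of the vertices. A Block Markov Chain (BMC) is its counterpart for sequential data: the hidden partition now determines the transition probabilities of a Markov chain, of which one path is observed. Sanders, Proutière and Yun [8] showed how to recover the partition when the number of clusters $K$ is given. Cronk [2] modified their spectral algorithm so that it also estimates $K$.

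### 1.1 Focus of this paper

We reprove Theorem 1 of [2]. Its original proof, like that of the later version in [12], rests on the spectral norm bound of [9], which in turn rests on concentration inequalities for Markov chains [7]. This suggests two questions:

- Can the dependence in the path be handled without mixing times or spectral gaps?
- Can the spectral norm bound be proved briefly enough to make the whole argument self-contained?

The answer to both is yes.

### 1.2 Methodology

First, we condition on the sequence of clusters that the path visits. The states then become independent, and a few lines give a Poisson-type tail bound for the transition counts (Section 4.1).

Second, we bound the spectral norm by splitting into light and heavy pairs. The heavy pairs usually require a dyadic decomposition and a list of cases. We replace this by one tangent-line inequality and an integration (Section 4.2).

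Third, a three-term identity shows that most states are embedded close to the center of their cluster (Section 4.3). A single counting invariant then gives the number of clusters and the error bound together (Sections 4.4 and 4.5).

### 1.3 Related work

#### 1.3.1 Clustering in SBMs

The algorithm of [2] is modelled on one by Yun and Proutière [13], and uses singular value thresholding [1]. Our Lemma 5 borrows two ideas from this literature. Splitting the noise along a fixed subspace and its complement appears in Zhang [14]. Bounding a row through the fact that it is repeated many times appears in Vu [11].

#### 1.3.2 Clustering in BMCs

The closest works are [2] and its sequel by van Vuren, Cronk and Sanders [12], which we discuss in Section 2.2. The *cores* in our proof come from [8, 13], and Lemma 6 is a version of the separation lemma of [8]. It is noted in [12] that a BMC is a hidden Markov model with uniform emissions, which is the structure behind our conditioning.

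#### 1.3.3 Singular values of sparse random matrices

Light and heavy pairs, and the use of a discrepancy bound, are due to Kahn and Szemerédi [4]. The method was developed in [3, 6] and carried over to BMCs in [9]. Zhou and Zhu [15] recently ran it from a single Poisson-type exponential moment condition, and our Lemma 1 plays the same role. The odd–even splitting in that lemma goes back to Hoeffding [5]. We have not seen elsewhere the form of the discrepancy bound in Lemma 3, or its integration in Lemma 4.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For matrices $A,f$ and index sets $S,U$, let
$$\langle A,f\rangle=\sum_{x,y}A_{x,y}f_{x,y},\qquad A(S,U)=\sum_{x\in S,\,y\in U}A_{x,y}.$$
The expression $e^f-1$ is taken entrywise. *With high probability* means with probability tending to $1$ as $n\to\infty$. The letters $c,C$ denote positive constants that depend only on the model parameters $(\alpha,p)$ and may change from line to line. Throughout, $n$ is sufficiently large.

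## 2 State of the art

### 2.1 Block Markov Chains

The set $V=\{1,\dots,n\}$ is partitioned into clusters $\mathcal V_1,\dots,\mathcal V_K$, and $\sigma(x)$ is the index of the cluster containing $x$. The number $K$ is fixed, and $|\mathcal V_k|/n\to\alpha_k>0$. Let $p$ be a fixed irreducible stochastic $K\times K$ matrix with stationary distribution $\pi$. The ratio condition on $p$ in [2] implies irreducibility. We assume nothing about the rank of $p$.

We observe a path $X_0,\dots,X_T$ of the chain with transition probabilities
$$P_{x,y}=\frac{p_{\sigma(x),\sigma(y)}}{|\mathcal V_{\sigma(y)}|},\tag{1}$$
where $T=T_n$ and the law of $X_0$ is arbitrary. The information quantity of [8] is $I(\alpha,p)=\min_{a\ne b}I_{a,b}$, with
$$I_{a,b}=\sum_{k=1}^K\frac1{\alpha_a}\Big(\pi_ap_{a,k}\ln\frac{p_{a,k}}{p_{b,k}}+\pi_kp_{k,a}\ln\frac{p_{k,a}\alpha_b}{p_{k,b}\alpha_a}\Big)+\frac{\pi_b}{\alpha_b}-\frac{\pi_a}{\alpha_a}.$$
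A term with a zero prefactor is read as zero.

### 2.2 What the spectral norm bound gives

Put $d=T_n/n$. The algorithm of [2] uses a singular value threshold, a radius and a minimal cluster size, namely
$$\tau=\sqrt{d\ln d},\qquad h=\frac{d}{\sqrt{n\ln d}},\qquad \rho=\frac{n\ln d}{d}.\tag{2}$$
It is proved in [9] that the trimmed count matrix is within $O_{\mathbb P}(\sqrt d)$ of the expected count matrix in spectral norm. The usual Frobenius norm argument then shows that $O_{\mathbb P}(d/h^2)$ states are embedded farther than $h/2$ from their center.

To stop the algorithm at the right moment, one needs fewer than $\rho$ such states. The consistency theorem in [12, Section 3.2] accordingly assumes $\rho=\omega(d/h^2)$. For the thresholds (2), however, $\rho=d/h^2$ exactly, so that theorem does not cover them. Likewise, inequalities (30)–(33) of [2] yield $O_{\mathbb P}(\rho)$, rather than the bound $O_{\mathbb P}(n/d)$ that is stated and used there. Lemma 5 below supplies the missing factor $\ln d$.

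## 3 The algorithm for unknown $K$

We recall Algorithm 3 of [2].

### 3.1 Trimming and thresholding

Let $\hat N_{x,y}$ be the number of transitions from $x$ to $y$ in the path. Remove the $\lfloor ne^{-d}\rfloor$ most visited states, and call the remaining set $\Gamma$. For any matrix, the subscript $\Gamma$ means that the rows and columns outside $\Gamma$ are set to zero. Take a singular value decomposition of the trimmed matrix and truncate it:
$$A=\hat N_\Gamma=\sum_i s_iu_iv_i^{\mathsf T},\qquad \hat R=\sum_{i:\,s_i\ge\tau}s_iu_iv_i^{\mathsf T}.$$
State $x$ is embedded as $r_x=(\hat R_{x,\cdot},\hat R_{\cdot,x})\in\mathbb R^{2n}$.

### 3.2 Selecting the clusters

The neighborhood of $x$ is $\mathcal N_x=\{y\in V:\|r_x-r_y\|\le h\}$. In round $k=1,2,\dots$, choose $z_k\in V$ to maximize the size of
$$\hat{\mathcal V}_k=\mathcal N_{z_k}\setminus(\hat{\mathcal V}_1\cup\dots\cup\hat{\mathcal V}_{k-1}).$$
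At the first $k$ with $|\hat{\mathcal V}_k|<\rho$, discard that set and put $\hat K^{\rm post}=k-1$. Finally, add each unassigned $x\in\Gamma$ to a cluster $\hat{\mathcal V}_j$, $j\le \hat K^{\rm post}$, that minimizes $\|r_x-r_{z_j}\|$. All ties may be broken arbitrarily.

Let $\mathcal E$ be the set of misclassified states under the best matching of labels. Our bound holds even if every trimmed state is counted as misclassified.

**Theorem 1.** *Suppose that $T_n=\omega(n)$ and $I(\alpha,p)>0$. There is a constant $C=C(\alpha,p)$ such that, with high probability,*
$$\hat K^{\rm post}=K\qquad\text{and}\qquad\frac{|\mathcal E|}{n}\le C\,\frac n{T_n}.$$
*In particular, $|\mathcal E|/n=O_{\mathbb P}(n/T_n)=o_{\mathbb P}(1)$.*

The hypothesis printed in [2] is $T_n/n=\omega(n)$, while the surrounding text uses $T_n=\omega(n)$. Theorem 1 covers both.

## 4 Proof of Theorem 1

Apart from elementary inequalities, we use three textbook facts.

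- **Ergodic theorem.** In a finite irreducible chain with transition matrix $p$ and any starting state, the fraction of steps that go from $a$ to $b$ converges almost surely to $\pi_ap_{a,b}$.
- **Weyl's inequality.** If $\operatorname{rank}N\le K$, then at most $K$ singular values of $A$ exceed $\|A-N\|$.
- **Nets** [10, Sections 4.2 and 4.4]. The unit sphere of $\mathbb R^m$ has a $\frac14$-net of at most $9^m$ points. Every $m\times m$ matrix $G$ satisfies $\|G\|\le2\max u^{\mathsf T}Gv$, with $u,v$ ranging over this net.

Note that $d\to\infty$ by assumption.

### 4.1 Conditioning and trimming

Let $Y=(\sigma(X_t))_{0\le t\le T}$. By (1), each step of the chain picks a cluster according to $p$, and then a uniform state in that cluster. Hence $Y$ is a Markov chain with transition matrix $p$, and *given $Y$, the states $X_1,\dots,X_T$ are independent, with $X_t$ uniform on $\mathcal V_{Y_t}$.*

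We center at a conditional mean. For $x\in\mathcal V_a$ and $y\in\mathcal V_b$, put
$$N_{x,y}=\sum_{t=1}^{T-1}\mathbb P[X_t=x,X_{t+1}=y\mid Y]=\frac{\#\{1\le t<T:Y_t=a,\ Y_{t+1}=b\}}{|\mathcal V_a||\mathcal V_b|}.\tag{3}$$
The matrix $N$ is constant on blocks, so it has rank at most $K$. Its entries satisfy $0\le N_{x,y}\le Cd/n$. We write $D=A-N$.

**Lemma 1.** *Let $f$ be a deterministic $n\times n$ matrix, and let $w>0$ be at least its largest entry. Then*
$$\mathbb P\big[\langle\hat N,f\rangle>\langle N,e^f-1\rangle+3w\big]\le e^{-w}.\tag{4}$$
*If all $|f_{x,y}|\le1$ and $w\ge1$, then*
$$\mathbb P\big[|\langle\hat N-N,f\rangle|>C(d/n)\|f\|_F^2+3w\big]\le2e^{-w}.\tag{5}$$

*Proof.* Split $F=\sum_{t=1}^{T-1}f_{X_t,X_{t+1}}$ into the sums over odd and even $t$. Given $Y$, each of these two sums has independent terms. By Cauchy–Schwarz and $z\le e^{z-1}$,
$$\mathbb E[e^{F/2}\mid Y]\le\prod_{t=1}^{T-1}\mathbb E\big[e^{f_{X_t,X_{t+1}}}\mid Y\big]^{1/2}\le\exp\big(\tfrac12\langle N,e^f-1\rangle\big).$$
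Markov's inequality and $\langle\hat N,f\rangle\le F+w$ give (4). For (5), apply (4) to $\pm f$ and use $e^z-1\le z+z^2$ for $|z|\le1$. ∎

**Lemma 2.** *With high probability:*

*(a) every row sum and column sum of $A$ is at most $Cd$;*

*(b) all but $2n/d$ states $x$ lie in $\Gamma$ and satisfy $|D(\{x\},\mathcal V_k)|+|D(\mathcal V_k,\{x\})|\le Cd^{3/4}$ for every $k$.*

*Proof.* Let $W_x$ be the number of visits to $x$. Whether or not the endpoints of the path count as visits, row $x$ and column $x$ of $\hat N$ each sum to at most $W_x+1$. By conditional independence, there is a constant $C_0$ with
$$\mathbb E[e^{W_x}]\le e\Big(1+\frac{e-1}{|\mathcal V_{\sigma(x)}|}\Big)^T\le e^{C_0d}.$$
Put $\Delta=(C_0+2)d$. By Markov's inequality, with probability at least $1-e^{-d}$,
$$\sum_xe^{W_x-\Delta}\le ne^{-d}.$$
On this event at most $\lfloor ne^{-d}\rfloor$ states have $W_x\ge\Delta$, so all of them are trimmed. This proves (a).

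On the same event, $W_x+1\le\Delta+e^{W_x-\Delta}$ gives $\sum_{x\notin\Gamma}(W_x+1)\le(\Delta+1)ne^{-d}$. So at most $3(\Delta+1)ne^{-d}\le n/d$ states are trimmed or occur next to a trimmed state in the path. Every other state has the same row and column in $A$ as in $\hat N$.

Now apply (5) with $f=d^{-1/4}\mathbf 1_{\{x\}\times\mathcal V_k}$ and $w=\sqrt d$. It gives $|(\hat N-N)(\{x\},\mathcal V_k)|\le Cd^{3/4}$ except with probability $2e^{-\sqrt d}$, and likewise for columns. The expected number of states that violate one of these bounds is at most $4Kne^{-\sqrt d}=o(n/d)$. Markov's inequality completes (b). ∎

### 4.2 Bounding the spectral norm

For $S,U\subseteq V$, let
$$\varphi(S,U)=|S|\ln\Big(1+\frac{d|U|}{|S|}\Big),$$
with $\varphi(S,U)=0$ if $S$ is empty.

**Lemma 3.** *With high probability, all $S,U\subseteq V$ satisfy*
$$A(S,U)\le C\Big(\frac dn|S||U|+\varphi(S,U)+\varphi(U,S)\Big).\tag{6}$$

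*Proof.* We treat $1\le|U|\le|S|$; the other case is symmetric. Put $m=|S|$ and $q=d|U|/m$. If $q\le1$, then Lemma 2(a) gives $A(S,U)\le Cmq\le2Cm\ln(1+q)$.

For the pairs with $q>1$, apply (4) with
$$f=\lambda\mathbf 1_{S\times U},\qquad\lambda=\max\Big\{1,\ln\frac n{d|U|}\Big\},\qquad w=3m\ln\frac{en}m\ge\lambda.$$
For each $m$ there are at most $(en/m)^{2m}$ pairs. The total failure probability is therefore at most
$$\sum_{m=1}^n\Big(\frac m{en}\Big)^m\le\frac1n\sum_{m\ge1}me^{-m}\to0.$$
We have $e^\lambda\le e+n/(d|U|)$ and $\ln(n/m)\le\ln q+\lambda$. So, outside the failure event,
$$\lambda\hat N(S,U)\le Ce^\lambda\frac dn m|U|+9m\ln\frac{en}m\le C\Big(\frac dn m|U|+m\Big)+9m(1+\ln q+\lambda).$$
Divide by $\lambda\ge1$, and use $A(S,U)\le\hat N(S,U)$ and $1+\ln q\le3\ln(1+q)$. ∎

Put $\theta=\sqrt d/n$. Given unit vectors $u,v$, call a pair $(x,y)$ *heavy* if $|u_xv_y|>\theta$, and *light* otherwise.

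**Lemma 4.** *If (6) holds for all $S,U$, then all unit vectors $u,v$ satisfy*
$$\sum_{(x,y)\text{ heavy}}A_{x,y}|u_xv_y|\le C\sqrt d.$$

*Proof.* For $s,t>0$, let $S_s=\{x:|u_x|\ge s\}$ and $U_t=\{y:|v_y|\ge t\}$. Then
$$\int_0^\infty s|S_s|\,\mathrm ds=\int_0^\infty t|U_t|\,\mathrm dt=\tfrac12.\tag{7}$$
For a heavy pair $(x,y)$, the rectangle $[|u_x|/2,|u_x|]\times[|v_y|/2,|v_y|]$ has area $|u_xv_y|/4$. Each of its points $(s,t)$ satisfies $x\in S_s$, $y\in U_t$ and $4st\ge\theta$. As $A$ is nonnegative,
$$\sum_{(x,y)\text{ heavy}}A_{x,y}|u_xv_y|\le4\iint_{4st\ge\theta}A(S_s,U_t)\,\mathrm ds\,\mathrm dt.$$
We integrate the three terms of (6). In the first, insert the factor $4st/\theta\ge1$. By (7), its integral is at most $d/(n\theta)=\sqrt d$.

For the second, concavity gives $\ln(1+q)\le\ln(1+a)+q/(1+a)$ for all $a,q\ge0$. With $a=d\cdot(s/t)^2$, this yields
$$\varphi(S_s,U_t)\le|S_s|\ln\big(1+d\cdot(s/t)^2\big)+\frac{d\,|U_t|}{1+d\cdot(s/t)^2}.$$
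Integrate the first summand over all $t>0$, and the second over all $s>0$. After rescaling, the results are
$$\sqrt d\,s|S_s|\int_0^\infty\ln(1+\xi^{-2})\,\mathrm d\xi\qquad\text{and}\qquad\sqrt d\,t|U_t|\int_0^\infty\frac{\mathrm d\xi}{1+\xi^2}.$$
Both integrals over $\xi$ are finite, so (7) gives $\iint\varphi(S_s,U_t)\,\mathrm ds\,\mathrm dt\le C\sqrt d$. The third term is symmetric to the second. ∎

**Proposition 1.** *With high probability, $\|D\|\le C\sqrt d$.*

*Proof.* We have $\|N-N_\Gamma\|_F\le C(d/n)\sqrt{2n^2e^{-d}}=o(1)$, so it suffices to bound $\|(\hat N-N)_\Gamma\|$. For each nonempty $J\subseteq V$, fix a $\frac14$-net of the unit vectors supported on $J$. Together these nets contain at most $18^n$ vectors.

For each two such vectors $u,v$, let $f_{x,y}=u_xv_y/\theta$ on light pairs and $f_{x,y}=0$ on heavy pairs. Then $\|f\|_F^2\le n^2/d$. Apply (5) with $w=6n$. Since $18^2<e^6$, with high probability the light pairs contribute at most $C\theta n=C\sqrt d$ to $u^{\mathsf T}(\hat N-N)v$, for all these $u,v$ at once.

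Now let $u,v$ belong to the net for $J=\Gamma$. Their heavy pairs lie in $\Gamma\times\Gamma$, where $\hat N=A$. By Lemmas 3 and 4, the heavy pairs contribute at most
$$\sum_{(x,y)\text{ heavy}}(A_{x,y}+N_{x,y})|u_xv_y|\le C\sqrt d+\frac{Cd}{n}\sum_{x,y}\frac{u_x^2v_y^2}\theta\le C\sqrt d.$$
The net inequality finishes the proof. ∎

### 4.3 Bounding the distances to the centers

The *center* of cluster $k$ is $\mu_k=(N_{x,\cdot},N_{\cdot,x})$, for any $x\in\mathcal V_k$. Its *core* is
$$\mathcal C_k=\{x\in\mathcal V_k\cap\Gamma:\|r_x-\mu_k\|\le h/2\}.$$
Let $B$ be the set of states that lie in no core.

**Lemma 5.** *With high probability, $|B|\le Cn/d$.*

*Proof.* Work on the events of Lemma 2 and Proposition 1, so that $\|D\|\le C\sqrt d<\tau$. Let $Q=\sum_{s_i\ge\tau}v_iv_i^{\mathsf T}$. Then $\hat R=AQ$, and $Q$ has rank at most $K$ by Weyl's inequality. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each cluster. Then
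$$\hat R-N=D\Pi Q+D(\mathrm{Id}-\Pi)Q-N(\mathrm{Id}-Q).$$
We bound the rows of each term.

*First term.* For the states $x$ in Lemma 2(b), the squared norm of row $x$ is at most
$$\|(D\Pi)_{x,\cdot}\|^2=\sum_k\frac{D(\{x\},\mathcal V_k)^2}{|\mathcal V_k|}\le\frac{Cd^{3/2}}n=o(h^2).$$

*Second term.* Since $N\Pi=N$, we have
$$s_i(\mathrm{Id}-\Pi)v_i=(\mathrm{Id}-\Pi)A^{\mathsf T}u_i=(\mathrm{Id}-\Pi)D^{\mathsf T}u_i.$$
Thus $\|(\mathrm{Id}-\Pi)v_i\|\le\|D\|/\tau$ whenever $s_i\ge\tau$, and
$$\|D(\mathrm{Id}-\Pi)Q\|_F^2=\sum_{s_i\ge\tau}\|D(\mathrm{Id}-\Pi)v_i\|^2\le\frac{K\|D\|^4}{\tau^2}\le\frac{Cd}{\ln d}.$$
So at most $Cd/(h^2\ln d)=Cn/d$ rows have norm above $h/4$.

*Third term.* Its spectral norm is at most $\|A(\mathrm{Id}-Q)\|+\|D\|\le2\tau$. Its rows indexed by $\mathcal V_k$ are identical, so each has norm at most $2\tau/\sqrt{|\mathcal V_k|}=o(h)$.

Hence all but $Cn/d$ states lie in $\Gamma$ and index a row of $\hat R-N$ of norm at most $h/3$. The same argument applied to the transposes bounds the columns. Since $\sqrt2/3<1/2$, the lemma follows. ∎

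**Lemma 6.** *With high probability, $\|\mu_a-\mu_b\|>4h$ for all $a\ne b$.*

*Proof.* Let $\beta_{a,b}=\pi_ap_{a,b}/(\alpha_a\alpha_b)$. By (3) and the ergodic theorem for $Y$, the entries of $N$ on the block $\mathcal V_a\times\mathcal V_b$ equal $(d/n)(\beta_{a,b}+o_{\mathbb P}(1))$.

Let $a\ne b$, and suppose that $\beta_{a,k}=\beta_{b,k}$ and $\beta_{k,a}=\beta_{k,b}$ for all $k$. Multiplying the first equality by $\alpha_k$ and summing over $k$ gives $\pi_a/\alpha_a=\pi_b/\alpha_b$. The two equalities then read $p_{a,k}=p_{b,k}$ and $p_{k,a}\alpha_b=p_{k,b}\alpha_a$. Thus $I_{a,b}=0$, contrary to $I(\alpha,p)>0$.

So with high probability, $\mu_a$ and $\mu_b$ differ by at least $cd/n$ in each of at least $cn$ coordinates. Therefore $\|\mu_a-\mu_b\|\ge cd/\sqrt n=ch\sqrt{\ln d}>4h$. ∎

### 4.4 Counting the leftover states

This step is deterministic.

**Lemma 7.** *Suppose that the centers are more than $4h$ apart, and that $|B|<\rho\le\min_k|\mathcal C_k|$. Then $\hat K^{\rm post}=K$ and $|\mathcal E|\le|B|$.*

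*Proof.* The triangle inequality gives two facts.

(i) If $x\in\mathcal C_k$, then $\mathcal C_k\subseteq\mathcal N_x$.

(ii) If $\mathcal N_z$ meets $\mathcal C_k$, then $\|r_z-\mu_k\|\le3h/2$. Hence $\|r_x-r_z\|\le2h$ for $x\in\mathcal C_k$, while $\|r_x-r_z\|>2h$ for $x$ in any other core. In particular, $\mathcal N_z$ meets no other core.

We claim that after $j\le K$ rounds the true clusters can be labelled so that $\mathcal N_{z_i}$ meets $\mathcal C_i$ for each $i\le j$, and the leftover set
$$L_j=V\setminus\big(\hat{\mathcal V}_1\cup\dots\cup\hat{\mathcal V}_j\cup\mathcal C_{j+1}\cup\dots\cup\mathcal C_K\big)$$
has at most $|B|$ elements. This holds for $j=0$, because $L_0=B$.

Assume the claim for some $j<K$. By (ii), no state of $\mathcal C_{j+1},\dots,\mathcal C_K$ has been assigned yet. By (i) and the greedy choice,
$$|\hat{\mathcal V}_{j+1}|\ge\max_{k>j}|\mathcal C_k|\ge\rho>|L_j|.$$
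So $\hat{\mathcal V}_{j+1}$ is accepted, and it meets one of these cores. Label that core $\mathcal C_{j+1}$. By (ii), $\hat{\mathcal V}_{j+1}\subseteq L_j\cup\mathcal C_{j+1}$, and therefore
$$|L_{j+1}|=|L_j|+|\mathcal C_{j+1}|-|\hat{\mathcal V}_{j+1}|\le|L_j|.$$
This proves the claim.

In round $K+1$ only $|L_K|<\rho$ states remain, so $\hat K^{\rm post}=K$. By (ii), each state of $\mathcal C_k$ either already lies in $\hat{\mathcal V}_k$, or is unassigned and joins $\hat{\mathcal V}_k$ in the final step. Under this labelling, only states of $B$ can be misclassified. ∎

### 4.5 Proving both conclusions of Theorem 1

With high probability, the conclusions of Lemmas 5 and 6 hold together. Since $\ln d\to\infty$, we then have $|B|\le Cn/d<\rho$. Since $\rho=o(n)$, we also have $|\mathcal C_k|\ge|\mathcal V_k|-|B|\ge\rho$ for every $k$. Lemma 7 gives
$$\hat K^{\rm post}=K\qquad\text{and}\qquad\frac{|\mathcal E|}n\le\frac Cd=C\,\frac n{T_n}.\qquad∎$$

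## 5 Conclusion

Theorem 1 of [2] holds for its original thresholds whenever $T_n=\omega(n)$, for any initial distribution and any irreducible $p$ with $I(\alpha,p)>0$. The only result about Markov chains that the proof needs is the ergodic theorem on $K$ states.

The threshold $\tau$ entered only in Lemma 5, through the conditions $\sqrt{d\ln d}\le\tau=o(d/\sqrt{\ln d})$. The proof therefore also covers the choice $\tau=\sqrt d\,\ln d$ that appears in Section 5.1 of [2].
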